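# Closed-Form Behavior and Task Abandonment under Present Bias When Progress Has Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Akagi, Marumo and Kurashima solved the behavior of a naive present-biased agent whose progress is one nondecreasing number and whose effort cost is a power $\alpha>1$. We extend their solution to progress with linear dynamics, which may have several components and may decrease.

When the cost is the squared $k$-th difference of progress and the agent must reach a goal and hold it, we obtain the trajectory in closed form. It combines $k$ copies of the known product formula, with the present-bias parameter $\beta$ replaced by the roots of an explicit polynomial.

For every $\alpha>1$, we then treat all dynamics in which the effect of effort neither dies out nor grows exponentially, with any closed convex goal that requires effort. As the period $T$ grows, the range of rewards that cause abandonment, measured as a ratio, grows polynomially if $\beta<(1-1/\alpha)^{\alpha-1}$. It shrinks to a point if $\beta$ exceeds this value. For quadratic cost we determine the worst exponent over point goals. When the goal fixes the whole state, this exponent depends only on $\beta$ and the Jordan block sizes of the dynamics.

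## 1 Introduction

A runner who postpones training loses more than a day, because today's training also sets the pace that will be comfortable tomorrow. A dieter must reach a target weight and then stay there, and the weight may move in either direction along the way. In such tasks, effort acts on progress through an intermediate state, and the goal imposes several conditions at once.

Present bias, the extra weight that people put on immediate costs, makes them revise their plans and sometimes quit. Kleinberg and Oren [12] modeled this behavior on arbitrary task graphs. Akagi, Marumo and Kurashima [1], whom we abbreviate as AMK, gave up some generality in exchange for a formula. In their model, raising progress by $\Delta\ge0$ costs $\Delta^\alpha$, and a reward is paid if progress reaches $\theta$ within $T$ periods. Their main theorem states that, until the agent quits,

$$
x_t=\theta\Big(1-\prod_{i=1}^t\frac{T-i}{T-i+\gamma}\Big),\qquad \gamma:=\beta^{1/(\alpha-1)},\tag{1}
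$$

and it identifies the quitting time. They deduce that midway abandonment is possible exactly when $\beta$ is below a threshold, which tends to

$$
\beta^*:=(1-1/\alpha)^{\alpha-1}
$$

as $T\to\infty$. They leave tractable models with non-monotone progress as an open direction.

We keep their agent and enlarge the class of tasks in three ways.

- The state is a vector that follows a linear recursion.
- Effort is a vector whose entries may have either sign.
- The goal is a closed convex set of final scores.

Our first result extends (1). In the *order-$k$ task*, the cost is the squared $k$-th difference of progress, and progress must equal $\theta$ in each of the last $k$ periods. Theorem 1 expresses the trajectory through $k$ products of the form in (1), in which $\gamma$ is replaced by the roots of

$$
\chi_k(s):=(1-\beta)\,s(s-1)\cdots(s-k+1)+\beta\,(s-k)(s-k-1)\cdots(s-2k+1).
$$

The case $k=1$ is (1) with $\alpha=2$. For $k\ge2$ the roots can be complex, and the agent can overshoot the goal repeatedly.

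The second subject is abandonment. Let $\Lambda$ be the least reward that makes the agent finish, divided by the least reward that makes it start. We call the dynamics *persistent* if they have spectral radius at most one and the effect of effort on every score lasts. For every $\alpha>1$, all persistent dynamics and every closed convex goal that requires effort, Theorem 3 shows that $\Lambda$ grows polynomially in $T$ if $\beta<\beta^*$ and tends to $1$ if $\beta>\beta^*$. Thus the critical bias does not depend on the dynamics, although the growth rate does. Theorem 4 gives the exact worst-case exponent for $\alpha=2$ and point goals. For a chain of length $k$ and fixed $\beta<1/2$, this exponent grows like $k^2$.

Finally, we study goal setting and reward scheduling for order-$k$ tasks in which all rewards must be earned. For $\beta<1/2$ and large $k$, provided $\chi_k$ has simple roots, the largest goal that the agent completes tends to zero as the deadline recedes. For $k=2$, splitting the reward improves the order of total progress exactly when $\beta<1/16$, far below the abandonment threshold $1/2$.

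## 2 Related Work

Quasi-hyperbolic discounting [13] has been applied to long projects by O'Donoghue and Rabin [14] and to the timing of effort by Herweg and Müller [9]. Work on task graphs concerns worst-case costs [8, 12] and the complexity of guiding the agent [4, 5].

The closest results are those of AMK and two successors. Akagi, Kim and Kurashima [2] pass to continuous time and other discount functions, and Akagi and Kurashima [3] treat $\beta$–$\delta$ discounting. These papers concern a single accumulating quantity with a single goal condition. To our knowledge, neither an explicit solution nor an abandonment threshold was known for the higher-order and vector goals studied here. Time-inconsistent linear-quadratic control has mainly been studied through equilibria among the agent's selves, as in [17], whereas our agent is naive.

Several ideas come from other areas.

- For $\alpha=2$ and a distant deadline, the naive agent applies roughly $\beta$ times the optimal feedback. The value $1/2$ therefore echoes the classical gain margin of optimal regulators [10].
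- Euler–Cauchy equations describe minimum-energy guidance in continuous time [16]. Their discrete analogues are solved by ratios of gamma functions [11].
- Locating roots on a vertical line by comparing moduli is a classical device, used for example by Postnikov and Stanley [15].
- The change of variables in Theorem 4 is standard in the asymptotic theory of difference equations [6].

## 3 Proposed Model

### 3.1 Formulation

The state $x_t\in\mathbb R^d$ starts at a given $x_0$ and follows

$$
x_t=Ax_{t-1}+Bu_t\qquad(t=1,\dots,T).
$$

The effort $u_t\in\mathbb R^p$ costs $|u_t|^\alpha$, where $|\cdot|$ is the Euclidean norm. A reward $R$ is paid if $Cx_T\in S$, where $S\subseteq\mathbb R^m$ is nonempty, closed and convex. An effort $u$ made $n$ periods before the last one adds $K_nu$ to the final score, where $K_n:=CA^nB$. We assume that $(K_0,\dots,K_{d-1})$ has rank $m$ and that $T\ge d$, so the goal is reachable.

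Fix $\beta\in(0,1)$. In period $t$, the agent chooses a plan $(v_t,\dots,v_T)$ minimizing

$$
\frac1\beta|v_t|^\alpha+\sum_{i>t}|v_i|^\alpha-R\cdot\mathbf 1[Cx_T\in S]
$$

and carries out its first effort. Ties are resolved in favor of the goal. AMK's model corresponds to $A=B=C=1$, $x_0=0$ and $S=[\theta,\infty)$.

Let $q_t$ be the least perceived effort cost of a plan that reaches the goal. The minimizing plan is unique by strict convexity. The agent pursues it if $q_t\le R$ and makes no effort otherwise. Once it has stopped, it never resumes: idling and then finishing was one of the plans available in period $t$, so $q_{t+1}\ge q_t$.

We may therefore compute $x_t,u_t,q_t$ for an agent who never quits. The actual agent follows that path for

$$
t^*:=\max\{t\le T: q_1,\dots,q_t\le R\}
$$

periods, where $t^*=0$ is allowed. Let $b_t$ be the least undiscounted cost of reaching the goal from $x_t$. Then

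$$
q_t=\frac{|u_t|^\alpha}{\beta}+b_t,\qquad b_{t-1}\le q_t\le\frac{b_{t-1}}\beta.\tag{2}
$$

Our principal example is the following.

**Definition 1.** In the *order-$k$ task*, $\alpha=2$ and progress is a scalar $x_t$ with $x_t=0$ for $t\le0$. The effort is the $k$-th backward difference $u_t=\nabla^kx_t$. With $\tau:=T-k+1\ge1$, the goal is $x_\tau=\dots=x_T=\theta$, where $\theta>0$.

This fits the model with state $(x_t,\nabla x_t,\dots,\nabla^{k-1}x_t)$ and $C=I$. For $k=2$, the agent pays for changing its pace and must arrive at rest.

Throughout, $\alpha':=\alpha/(\alpha-1)$ and $J(u):=|u|^{\alpha-2}u$, with $J(0)=0$. We write $f\asymp g$ if $f/g$ lies between positive constants. Constants may depend on $A,B,C,\alpha,\beta$.

### 3.2 Analytical solution

We start with a routine extension of AMK's recursion. A superscript $+$ denotes the pseudoinverse.

**Lemma 1.** *Let $S=\{\theta\}$, and suppose that $m=1$ or $\alpha=2$. Put*

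$$
r_t:=\theta-CA^{T-t}x_t,\qquad G_n:=(K_nK_n^\top)^{\alpha'/2},\qquad W_n:=\sum_{i<n}G_i.
$$

*Then, with $n=T-t$,*

$$
r_t=W_n(W_n+\gamma G_n)^+r_{t-1},\qquad q_t=\big|\big((W_n+\gamma G_n)^+\big)^{1/\alpha'}r_{t-1}\big|^\alpha .
$$

*Proof.* The plan minimizes the perceived cost subject to $\sum_{i\ge t}K_{T-i}v_i=r_{t-1}$. Hence there is a multiplier $\lambda$ with

$$
J(v_t)=\beta K_n^\top\lambda,\qquad J(v_i)=K_{T-i}^\top\lambda\quad(i>t).
$$

Put $\hat\lambda=|\lambda|^{\alpha'-2}\lambda$. Under either hypothesis, these equations give $r_{t-1}=(W_n+\gamma G_n)\hat\lambda$ and $r_t=W_n\hat\lambda$. Taking their inner products with the efforts gives $q_t=\lambda^\top r_{t-1}$. Now eliminate $\lambda$, noting that $\ker(W_n+\gamma G_n)\subseteq\ker W_n$. ∎

For $A=B=C=1$, Lemma 1 gives (1) for every $\alpha$. For vector goals it gives a product of generally noncommuting matrices, from which the behavior is hard to read. For order-$k$ tasks we can solve the recursion completely.

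Write $s^{\underline k}=s(s-1)\cdots(s-k+1)$ and $(n)_s=\Gamma(n+s)/\Gamma(n)$. The polynomial

$$
\chi_k(s)=(1-\beta)s^{\underline k}+\beta(s-k)^{\underline k}
$$

is monic and has no integer root. Indeed, at an integer in $[0,2k-1]$ exactly one of its two terms vanishes, and at any other integer they have the same sign. Its roots are simple for all but finitely many $\beta$, because its discriminant is a polynomial in $\beta$ that is nonzero at $\beta=0$.

**Theorem 1.** *Consider the order-$k$ task. Suppose that the roots $s_1,\dots,s_k$ of $\chi_k$ are simple, and let $a_j:=\prod_{l\ne j}s_l/(s_l-s_j)$. Until the agent quits,*

$$
x_t=\theta\Big(1-\sum_{j=1}^ka_j\prod_{i=1}^t\frac{\tau-i}{\tau-i+s_j}\Big).\tag{3}
$$

*The efforts along (3) are*

$$
u_t=(-1)^{k+1}\theta\sum_{j=1}^k a_j\,s_j^{\underline k}\,\frac{\Gamma(\tau)\,\Gamma(\tau-t+s_j)}{\Gamma(\tau+s_j)\,\Gamma(\tau-t+k)}.\tag{4}
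$$

*The agent quits in the first period $t$, if there is one, in which*

$$
q_t=\frac{u_t^2}{\beta}+\sum_{i>t}u_i^2\Big(1-\Big(\frac{1-\beta}{\beta}\Big)^2\psi_{\tau-i}\Big)\tag{5}
$$

*exceeds $R$. Here $\psi_n:=\prod_{l=0}^{k-1}\frac{n+l}{n+k+l}$.*

*If roots are repeated, (5) is unchanged. Each sum $\sum_ja_jf(s_j)$ in (3) and (4) is then replaced by the value at $0$ of the Hermite interpolant of $f$ at the roots.*

*Proof.* Put $y_n:=\theta-x_{\tau-n}$, and let $\Delta$ be the forward difference in $n$. Then $u_{\tau-n}=(-1)^{k+1}\Delta^ky_n$, and the boundary conditions are

$$
y_n=0\quad(1-k\le n\le0),\qquad y_n=\theta\quad(\tau\le n<\tau+k).
$$

*The recurrence.* For $1\le n<\tau$, the agent knows $y_{n+1},\dots,y_{n+k}$ and chooses $z_1,\dots,z_n$ to minimize

$$
\frac1\beta(\Delta^kz_n)^2+\sum_{i=1-k}^{n-1}(\Delta^kz_i)^2 .
$$

Here $z_i=0$ for $i\le0$ and $z_i=y_i$ for $i>n$. It then sets $y_n=z_n$.

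Let $g_n=\Delta^kz_n/\beta$, and let $g_i=\Delta^kz_i$ for $i<n$. The first-order conditions are $\nabla^kg_i=0$ for $1\le i\le n$. Thus $g$ agrees on $[1-k,n]$ with a polynomial of degree less than $k$.

Let $Z$ be the polynomial of degree less than $2k$ that satisfies $\Delta^kZ=g$ and vanishes at $1-k,\dots,0$. By induction, $z_i=Z(i)$ for $i<n+k$. Comparing $k$-th differences at $n$ then gives

$$
y_{n+k}-Z(n+k)=(1-1/\beta)\,\Delta^ky_n .
$$

The zeros of $Z$ show that $Z(i)/(i)_k$ is a polynomial of degree less than $k$, so its $k$-th difference vanishes. The sequence $y_i/(i)_k$ agrees with this polynomial on $[n,n+k]$ except at the last point. Consequently

$$
\beta\,(n+k)_k\,\Delta^k\Big(\frac{y_n}{(n)_k}\Big)+(1-\beta)\,\Delta^ky_n=0 .\tag{6}
$$

The coefficient of $y_n$ is $(-1)^k(\beta/\psi_n+1-\beta)\ne0$. Hence (6) determines the path from its initial values.

*The solution.* We have $\Delta(n)_s=s\,(n+1)_{s-1}$ and $(n)_s/(n)_k=(n+k)_{s-k}$. Substituting $y_n=(n)_s$ into the left side of (6) therefore gives $\chi_k(s)\,(n+k)_{s-k}$. It follows that

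$$
y_n=\theta\sum_j a_j\frac{(n)_{s_j}}{(\tau)_{s_j}}\tag{7}
$$

solves (6). It vanishes at integers $n\le0$, since no $s_j$ is an integer.

By Lagrange interpolation, $\sum_ja_jf(s_j)=f(0)$ for every polynomial $f$ of degree less than $k$. Taking $f(s)=s^{\underline i}$ gives $y_\tau=\theta$ and $\Delta^iy_\tau=0$ for $0<i<k$, which are the initial conditions. Formula (3) is a rewriting of (7), and (4) follows by taking $k$ differences. Repeated roots are covered by continuity in $\beta$.

*The perceived cost.* Let $t=\tau-n$ with $n\ge1$. As a function of the current effort $u$, the least undiscounted total cost from period $t$ on has the form $b_{t-1}+h(u-u^*)^2$. Here $u^*$ is the unbiased effort, and $h$ does not depend on the state. The agent's effort therefore satisfies

$$
\beta h(u-u^*)+(1-\beta)u=0.
$$

The derivation of (6) is valid in every state, and also for $\beta=1$, where it characterizes $u^*$. Reading off the coefficient of $y_n$, we can rewrite (6) as

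$$
\beta(u-u^*)/\psi_n+(1-\beta)u=0.
$$

The state given by $y_i=(i)_k$ has $u^*\neq0$, so comparison yields $h=1/\psi_n$. Substituting into $u_t^2+b_t=b_{t-1}+h(u_t-u^*)^2$ gives

$$
b_{t-1}-b_t=u_t^2\Big(1-\Big(\frac{1-\beta}\beta\Big)^2\psi_{\tau-t}\Big).\tag{8}
$$

In the last $k$ periods the efforts are forced and $\psi_{\tau-t}=0$, so (8) holds there too. Summing (8) and using (2) proves (5). ∎

### 3.3 Discussion

For $k=1$, the only root is $\beta$. For $k=2$, we have $\chi_2(s)=s^2-(1+4\beta)s+6\beta$, with roots

$$
s=\frac{1+4\beta\pm\sqrt{16(\beta-1/2)^2-3}}{2}.
$$

They are nonreal when $|\beta-1/2|<\sqrt3/4$, that is, for $\beta$ between about $0.07$ and $0.93$. In that case each nonzero factor in (3) rotates the product by less than $\pi/2$, and the total rotation is $|\operatorname{Im}s|\log T+O(1)$. An agent who finishes therefore crosses the goal level

$$
\frac{|\operatorname{Im}s|}{\pi}\log T+O(1)
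$$

times. Present bias here produces a cycle of falling behind and overshooting, which cannot occur in (1).

## 4 Task Abandonment and Present Bias

**Definition 2.** For a task with $b_0>0$, the *abandonment ratio* is $\Lambda:=\max_tq_t/q_1$.

The agent sets out and later quits exactly when $q_1\le R<\Lambda q_1$. Thus AMK's notion that $\beta$ is task-abandonment inducing (TAI) corresponds to $\Lambda>1$. The size of $\Lambda$ also measures how wide the range of such rewards is.

### 4.1 Condition for task abandonment in order-$k$ tasks

Define

$$
\sigma_k:=\min\{\operatorname{Re}s:\chi_k(s)=0\},\qquad e_k(\beta):=2k-1-2\sigma_k .
$$

**Lemma 2.**

*(a) All roots of $\chi_k$ lie to the left of, on, or to the right of the line $\operatorname{Re}s=k-\frac12$, according as $\beta<\frac12$, $\beta=\frac12$, or $\beta>\frac12$.*

*(b) For fixed $\beta<\frac12$ and $L:=\log\frac{1-\beta}\beta$,*

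$$
\lim_{k\to\infty}\frac{e_k(\beta)}{k^2}=\frac{2L}{L^2+\pi^2}.
$$

*Proof.* Put $z=k-\frac12-s$ and $\nu_j=j-\frac12$. Then

$$
(-1)^k\chi_k(s)=(1-\beta)\prod_{j=1}^k(z-\nu_j)+\beta\prod_{j=1}^k(z+\nu_j).\tag{9}
$$

The roots therefore solve

$$
\prod_{j=1}^k\frac{z-\nu_j}{z+\nu_j}=-\frac{\beta}{1-\beta}.
$$

Every factor has modulus less than, equal to, or greater than $1$ according as $\operatorname{Re}z$ is positive, zero, or negative. This proves (a).

For (b), set $w=k^2/z$. Since $\sum_j\nu_j=k^2/2$ and $\nu_j<k$, the product converges to $e^{-w}$, locally uniformly in $w$. By Hurwitz's theorem, the solutions in any fixed disc $|w|\le\rho$ whose boundary avoids the points $L+(2l+1)\pi i$, $l\in\mathbb Z$, converge to those points that lie inside the disc. All other solutions have $|z|\le k^2/\rho$. The largest value of $\operatorname{Re}(1/w)$ among the limit points is $L/(L^2+\pi^2)$. Take $\rho$ large and use $e_k=2\max\operatorname{Re}z$. ∎

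**Theorem 2.** *In the order-$k$ task, $q_1\asymp\theta^2T^{1-2k}$, and the following hold.*

*(a) If $\beta<\frac12$ and the roots are simple, then $\Lambda\asymp T^{e_k(\beta)}$, where $e_k(\beta)>0$.*

*(b) If $\beta\ge\frac12$, then $\Lambda\le1/\beta$.*

*(c) If $\beta>\frac12$ and the roots are simple, then $\Lambda=1$ for all sufficiently large $T$. That is, $\beta$ is not TAI.*

*Proof.* By scaling, let $\theta=1$. Every plan reaching the goal satisfies $\sum_t\binom{T-t+k-1}{k-1}u_t=1$. The Cauchy–Schwarz inequality gives $b_0\ge cT^{1-2k}$ for some $c>0$. For the matching upper bound, take $x_t=f(t/\tau)$, where $f$ is smooth, vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. By (2), $q_1\asymp b_0\asymp T^{1-2k}$.

For simple roots, put $\ell=T+1-t$. Formula (4) and the asymptotics of gamma ratios give

$$
u_t^2=O\Big(\sum_jT^{-2\operatorname{Re}s_j}\,\ell^{\,2\operatorname{Re}s_j-2k}\Big).\tag{10}
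$$

(a) By Lemma 2, every exponent of $\ell$ in (10) is less than $-1$. Hence $q_t\le\beta^{-1}\sum_iu_i^2=O(T^{-2\sigma_k})$.

Conversely, (4) expresses the last $k$ efforts as a fixed linear image of the vector $(1/(\tau)_{s_j})_j$. Up to nonzero row and column factors, the matrix has entries $(s_j+1-k)_i$ for $0\le i<k$. Its determinant is a nonzero Vandermonde determinant. One of these efforts therefore has size at least $cT^{-\sigma_k}$, and $\max_tq_t\asymp T^{-2\sigma_k}$.

(b) Since $0\le\psi_n\le1$, identity (8) shows that $b_t$ is nonincreasing. By (2), $q_t\le b_0/\beta\le q_1/\beta$.

(c) Uniformly for $t\le T/2$, formula (4) gives

$$
(-1)^{k+1}T^ku_t=g(t/T)+o(1),\qquad g(\xi):=\sum_ja_js_j^{\underline k}(1-\xi)^{s_j-k}.
$$

The polynomial $s^{\underline k}-\chi_k(s)$ has degree less than $k$, so $g(0)=-\chi_k(0)\ne0$. Choose $\varepsilon\in(0,\frac12)$ such that $g$ has no zero on $[0,\varepsilon]$. For $t\le\varepsilon T$, we then have $u_t^2\asymp T^{-2k}$ and $u_{t+1}/u_t\to1$ uniformly.

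By (8), $b_t-b_{t+1}\ge(2\beta-1)u_{t+1}^2/\beta^2$. Thus, for large $T$, the sequence $q_t$ decreases on this range, and $b_{\lfloor\varepsilon T\rfloor}\le b_0-cT^{1-2k}$ for some $c>0$.

Since every root has real part greater than $k-\frac12$, estimate (10) gives $u_t^2=o(T^{1-2k})$ uniformly in $t$. For $t>\varepsilon T$, it follows that $q_t=b_t+u_t^2/\beta<b_0\le q_1$. ∎

### 4.2 Condition for task abandonment under general dynamics

We now allow any $\alpha>1$ and any closed convex goal. For $\lambda\in\mathbb C^m$, put $w_n(\lambda):=K_n^\top\lambda$. This sequence records how earlier and earlier effort affects the combination $\lambda$ of the scores.

**Definition 3.** The dynamics are *persistent* if $A$ has spectral radius at most $1$ and there is no $\lambda\neq0$ with $w_n(\lambda)\to0$.

Every controllable pair $(A,B)$ with all eigenvalues on the unit circle is persistent, for any $C$ of rank $m$. Another example is a fading habit that feeds an accumulating score, with a goal on that score.

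By a trigonometric polynomial we mean a finite sum of sequences $\omega^nc$ with $|\omega|=1$ and $c$ constant.

**Lemma 3.** *For persistent dynamics, there is a basis $f_1,\dots,f_m$ of $\mathbb C^m$ such that*

$$
w_n(f_j)=n^{\mu_j}\big(\varphi_j(n)+O(1/n)\big).\tag{11}
$$

*Here the degrees $\mu_j\ge0$ are integers, the $\varphi_j$ are trigonometric polynomials, and the $\varphi_j$ belonging to each degree are linearly independent.*

*For any such basis, let $\bar G_{jl}$ be the mean over $n$ of $\varphi_j(n)^*\varphi_l(n)$, and put $\bar W_{jl}:=\bar G_{jl}/(\mu_j+\mu_l+1)$. Then $\bar W$ is positive definite. Moreover, there is $c>0$ such that, for all large $n$ and all $\lambda$,*

$$
\sum_{n/2\le i<n}|w_i(\lambda)|^{\alpha'}\ \ge\ c\,n\max_{0\le i\le n}|w_i(\lambda)|^{\alpha'}.\tag{12}
$$

*Proof.* By the Jordan form, $w_n(\lambda)$ is a finite sum $\sum_\mu n^\mu\varphi_{\lambda,\mu}(n)$ plus an exponentially small term. The $\varphi_{\lambda,\mu}$ are trigonometric polynomials, linear in $\lambda$. By persistence, they do not all vanish when $\lambda\ne0$. Choose a basis adapted to the filtration of $\mathbb C^m$ by the largest degree that occurs. This gives (11).

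Write $\lambda=\sum_j\xi_jn^{-\mu_j}f_j$. Then $|w_i(\lambda)|=O(|\xi|)$ for $i\le n$. For fixed $a\in[0,1)$, we also have

$$
\frac1n\sum_{an\le i<n}|w_i(\lambda)|^2\ \longrightarrow\ \int_a^1\Big\|\sum_j\xi_j\,y^{\mu_j}\varphi_j\Big\|^2dy,
$$

where $\|\cdot\|$ is the mean-square norm. The limit is a positive definite form in $\xi$, since a polynomial in $y$ that vanishes on an interval has zero coefficients.

For $a=0$, this form is $\bar W$. For $a=\frac12$, the limit and the upper bound together show that $|w_i(\lambda)|\ge c'|\xi|$ on a fixed positive fraction of $[n/2,n)$. This proves (12). ∎

Put $\kappa:=\alpha-1-\alpha\gamma$. Then $\kappa>0$ if and only if $\beta<\beta^*$.

**Theorem 3.** *Fix $\alpha>1$, $\beta\in(0,1)$ and persistent dynamics. The following hold as $T\to\infty$, uniformly over all initial states and closed convex goals with $b_0>0$.*

*(a) If $\beta<\beta^*$, then $T^{c_1}\le\Lambda\le T^{c_2}$ for constants $c_1,c_2>0$.*

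*(b) If $\beta>\beta^*$, then $\Lambda\to1$.*

*(c) If $\beta<\beta^*$ and all degrees $\mu_j$ equal $\mu$, then $\Lambda=T^{(1+\mu\alpha')\kappa+o(1)}$. The degrees are automatically equal if $m=1$ or if $(K_n)$ is bounded.*

*Proof.* Let $V_n:=b_{T-n}$. In this proof, the efforts in a plan are indexed by the number of periods that follow them. Unless stated otherwise, error terms refer to $n\to\infty$ and are uniform in $T$, $x_0$ and $S$.

*Step 1: one period.* Consider period $T-n$, and scale the state and goal so that $V_{n+1}=1$. Let $v=(v_n,\dots,v_0)$ be the unbiased optimal plan, and let $\tilde v$ be the agent's plan. Each is optimal among the plans with its own final score. Hence there are multipliers $\lambda,\tilde\lambda$ with

$$
J(v_i)=w_i(\lambda)\ \ (i\le n),\qquad J(\tilde v_i)=w_i(\tilde\lambda)\ \ (i<n),\qquad J(\tilde v_n)=\beta w_n(\tilde\lambda).
$$

Since $|v_i|^\alpha=|w_i(\lambda)|^{\alpha'}$, inequality (12) gives $h_n:=|v_n|^\alpha=O(1/n)$. Comparing the two plans gives

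$$
\|\tilde v\|_\alpha^\alpha\le q_{T-n}\le1+(1/\beta-1)h_n=1+O(1/n).
$$

Their midpoint reaches the goal, so its norm is at least $1$. The space $\ell^\alpha(\mathbb R^p)$ is uniformly convex [7], and therefore $\|\tilde v-v\|_\alpha=o(1)$.

Applied coordinatewise, $J$ is uniformly continuous from bounded subsets of $\ell^\alpha$ to $\ell^{\alpha'}$. This follows from Hölder's inequality and the standard pointwise bounds

$$
|J(a)-J(a')|=
\begin{cases}
O(|a-a'|^{\alpha-1}) & (\alpha\le2),\\
O\big(|a-a'|(|a|+|a'|)^{\alpha-2}\big) & (\alpha\ge2).
\end{cases}
$$

Thus

$$
\sum_{i<n}|w_i(\tilde\lambda-\lambda)|^{\alpha'}=o(1).\tag{13}
$$

Applying (12) to $\tilde\lambda-\lambda$ gives $w_n(\tilde\lambda-\lambda)=o(n^{-1/\alpha'})$. Since $\beta J(v_n)=J(\gamma v_n)$, we obtain

$$
J(\tilde v_n)=J(\gamma v_n)+o(n^{-1/\alpha'}),\qquad \tilde v_n=\gamma v_n+o(n^{-1/\alpha}).
$$

The second estimate follows from the first by rescaling the efforts by $n^{1/\alpha}$ and using uniform continuity of $J^{-1}$ on bounded sets.

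Let $U(u)$ be the least remaining cost after the current effort $u$. For $n\ge d$, this function is finite and convex. By optimality, it has subgradients $-\alpha J(v_n)$ at $v_n$ and $-\alpha J(\tilde v_n)/\beta$ at $\tilde v_n$. Hence

$$
\alpha J(v_n)\cdot(v_n-\tilde v_n)\le U(\tilde v_n)-U(v_n)\le\frac\alpha\beta J(\tilde v_n)\cdot(v_n-\tilde v_n).
$$

Both bounds equal $\alpha(1-\gamma)h_n+o(1/n)$. Also $U(\tilde v_n)=V_n$ and $U(v_n)=1-h_n$. Undoing the scaling, so that $h_n=|v_n|^\alpha/V_{n+1}=O(1/n)$, we have

$$
\log\frac{V_n}{V_{n+1}}=\kappa h_n+o(1/n),\qquad
\frac{|u_{T-n}|^\alpha}{V_{n+1}}=\gamma^\alpha h_n+o(1/n),\qquad
\frac{q_{T-n}}{V_{n+1}}=1+O(1/n).\tag{14}
$$

In particular, $V_n$ stays positive while $n$ exceeds a fixed constant.

*Step 2: halving the remaining time.* Let $n'=\lceil n/2\rceil$ and $H=\sum_{n'\le i<n}h_i$. Then $H=O(1)$. We claim that $H$ is also bounded below by a positive constant for large $n$.

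Scale so that $V_n=1$, and let $v$ be the unbiased plan with $n$ periods left. By (12), $\sum_{i<n'}|v_i|^\alpha\le1-c$ for a constant $c\in(0,1)$.

Let $v'$ consist of the agent's actual next $n-n'$ efforts, followed by the optimal continuation. By (14), those efforts cost $O(H)+o(1)$ in total. The continuation costs $V_{n'}=e^{\kappa H+o(1)}$.

Since $v$ minimizes the cost over the convex set of plans reaching the goal, $\sum_iJ(v_i)\cdot(v'_i-v_i)\ge0$. Applying Hölder's inequality separately to the two parts of the plan yields

$$
1\le\big(O(H)+o(1)\big)^{1/\alpha}+(1-c)^{1/\alpha'}e^{(\kappa H+o(1))/\alpha}.
$$

This fails when $H$ is small and $n$ is large, which proves the claim.

Consequently, if $\kappa\ne0$, there are $n_0$ and $\delta>0$ such that

$$
\operatorname{sign}(\kappa)\log(V_{\lceil n/2\rceil}/V_n)\ge\delta\qquad(n\ge n_0).\tag{15}
$$

*Step 3: proof of (a) and (b).* Starting from $T$, halve the remaining time until it first equals some $n_1<2n_0$. This produces $\log_2T-O(1)$ blocks. By (2), all perceived costs in the last $n_1$ periods are at most $\beta^{-2n_0}V_{n_1}$.

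Suppose that $\kappa>0$. By (15), $V_{n_1}/V_T$ is at least a positive power of $T$. By (14), every $V_n/V_T$ with $n\ge n_1$ is at most a power of $T$. Together with (2), this proves (a).

Suppose that $\kappa<0$. By (14), in a block starting with $n$ periods left, all perceived costs are at most $(1+o(1))V_n$. In the first block this is $(1+o(1))V_T$ as $T\to\infty$. Every later block starts with $V_n\le e^{-\delta}V_T$, so its perceived costs are at most $V_T$ if $n_0$ is chosen large enough. Finally, $V_{n_1}/V_T\to0$, which controls the last periods. Since $q_1\ge V_T$, part (b) follows.

*Step 4: proof of (c).* With equal degrees,

$$
w_i(\lambda)=i^\mu\big(\varphi_\lambda(i)+O(|\lambda|/i)\big),
$$

where $\varphi_\lambda$ is a trigonometric polynomial depending linearly and injectively on $\lambda$. The sequence $|\varphi_\lambda(i)|^{\alpha'}$ is almost periodic. Its averages over windows of length $\ell$ therefore tend to a mean $\mathcal M(\lambda)>0$ as $\ell\to\infty$, uniformly in the position of the window. By equicontinuity, the convergence is also uniform over $|\lambda|=1$. In particular,

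$$
\sum_{i\le n}|w_i(\lambda)|^{\alpha'}=(1+o(1))\,\mathcal M(\lambda)\frac{n^{1+\mu\alpha'}}{1+\mu\alpha'}.\tag{16}
$$

Let $\lambda_n$ be the multiplier of the unbiased plan in period $T-n$, so that

$$
h_n=\frac{|w_n(\lambda_n)|^{\alpha'}}{\sum_{i\le n}|w_i(\lambda_n)|^{\alpha'}}.
$$

The tail of the agent's plan is the next unbiased plan. Hence $\lambda_{n-1}$ is the multiplier $\tilde\lambda$ from Step 1, and (13) and (16) give $|\lambda_{n-1}-\lambda_n|=o(|\lambda_n|)$. For each fixed $\ell$, it follows that

$$
\Big|\frac n\ell\sum_{n-\ell<i\le n}h_i-(1+\mu\alpha')\Big|\le\varepsilon_\ell+o(1),
$$

where $\varepsilon_\ell\to0$ as $\ell\to\infty$. Summing over windows and then letting $\ell$ grow gives

$$
\sum_{n_1\le i<T}h_i=(1+\mu\alpha'+o(1))\log T .
$$

Since $\kappa>0$ and $h_i\ge0$, equations (14) and (2) prove (c). ∎

### 4.3 Asymptotic formula for the abandonment ratio

When the degrees differ, the scores interact at leading order. For quadratic cost, the resulting exponent can still be computed. Put $N:=\operatorname{diag}(\mu_j+\frac12)$. The definition of $\bar W$ says that

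$$
N\bar W+\bar WN=\bar G.\tag{17}
$$

**Theorem 4.** *Let $\alpha=2$ and $\beta<\frac12$, and let the dynamics be persistent. Let $\zeta$ be the largest real part of an eigenvalue of $M:=N-\beta\bar G\bar W^{-1}$. Then $\zeta>0$, and over point goals $S=\{\theta\}$ with $b_0>0$,*

$$
\sup_\theta\Lambda=T^{2\zeta+o(1)}.
$$

*If $C=I$, then $2\zeta$ is the maximum of $e_k(\beta)$ over the sizes $k$ of the Jordan blocks of $A$.*

*Proof.* By (17), $\operatorname{tr}M=(1-2\beta)\operatorname{tr}N>0$, so $\zeta>0$.

Let $E$ be the matrix with columns $f_j$, and put $\Phi_n=(\varphi_j(n)^*\varphi_l(n))_{j,l}$. Formula (11) and summation by parts give

$$
n^{-N}E^*W_nE\,n^{-N}=\bar W+O(n^{-1/2}),\qquad
n^{-N}E^*G_nE\,n^{-N}=\Phi_n/n+O(n^{-2}).
$$

Set $\xi_n:=n^{-N}E^*r_{T-n}$. For large $n$, we have $V_n=r_{T-n}^\top W_n^{-1}r_{T-n}\asymp|\xi_n|^2$. Lemma 1 becomes

$$
\xi_n=\Big(I+\frac{M_n}n+O(n^{-3/2})\Big)\xi_{n+1},\qquad M_n:=N-\beta\Phi_n\bar W^{-1}.
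$$

The sequence $M_n-M$ is a trigonometric polynomial of mean zero. Its partial sums $Q_n=\sum_{i<n}(M_i-M)$ are therefore bounded. The substitution $\eta_n=(I+Q_n/n)\xi_n$ gives

$$
\eta_n=\Big(I+\frac Mn+O(n^{-3/2})\Big)\eta_{n+1}.
$$

Fix $\varepsilon>0$ so small that every eigenvalue of $M$ has real part equal to $\zeta$ or at most $\zeta-5\varepsilon$. Use a Jordan basis scaled so that the nilpotent part has norm at most $\varepsilon$. For large $n$,

$$
|\eta_n|\le\big(1+(\zeta+2\varepsilon)/n\big)|\eta_{n+1}|.
$$

For a lower bound, split $\eta=(\eta',\eta'')$, where $\eta'$ corresponds to the eigenvalues of real part $\zeta$. If $|\eta''_{n+1}|\le|\eta'_{n+1}|$ and $n$ is large, then

$$
|\eta'_n|\ge\big(1+(\zeta-2\varepsilon)/n\big)|\eta'_{n+1}|,\qquad
|\eta''_n|\le\big(1+(\zeta-3\varepsilon)/n\big)|\eta'_{n+1}|.
$$

The condition $|\eta''|\le|\eta'|$ is thus preserved. Starting from $\eta_T''=0$, the norm grows by at least a constant times $T^{\zeta-2\varepsilon}$.

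This starting vector may correspond to a complex $r_0$. The recursion for $r_t$ and the quadratic forms $W_n^{-1}$ are real, so the real or imaginary part of $r_0$ achieves at least the same growth. Every real $r_0$ arises from some $\theta$. By (2), the last boundedly many periods affect the upper bound only by a constant factor. Letting $\varepsilon\to0$ proves the first assertion.

Now let $C=I$. Persistence implies that all eigenvalues of $A$ have modulus one and that $B^\top$ is injective on each eigenspace of $A^\top$. Choose a Jordan basis made of chains $g_0,\dots,g_{k-1}$ with

$$
A^\top g_\mu=\omega(g_\mu+g_{\mu-1}),\qquad g_{-1}=0.
$$

For each $\omega$, we may arrange that the vectors $B^\top g_0$ of its chains are orthonormal. To do so, apply Gram–Schmidt from the longest chain to the shortest. Subtracting from a chain a multiple of an initial segment of another chain that is at least as long preserves a Jordan basis.

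The vector $\mu!\,g_\mu$ satisfies (11) with degree $\mu$ and $\varphi(n)=\omega^nB^\top g_0$. Distinct chains are orthogonal in mean. Hence $\bar G$, $\bar W$ and $M$ are block diagonal, with one block for each chain.

On a chain of length $k$, we have $N=\operatorname{diag}(\nu_1,\dots,\nu_k)$, and $\bar G$ is the all-ones matrix. Since $\bar G$ has rank one, $\det(zI-M)$ is affine in $\beta$. At $\beta=0$ it equals $\prod_j(z-\nu_j)$. At $\beta=1$, identity (17) gives $M=-\bar WN\bar W^{-1}$, so it equals $\prod_j(z+\nu_j)$. The characteristic polynomial is therefore (9), and twice the largest real part of its roots is $e_k(\beta)$. ∎

### 4.4 Discussion

AMK's task has $\mu=0$, and Theorem 3(c) gives it the exponent $\kappa$. The same exponent holds for all persistent dynamics with bounded response and every closed convex goal that requires effort.

Chains of accumulation behave differently. Their exponent $e_k(\beta)$ is of order $k^2$, and its limiting coefficient $2L/(L^2+\pi^2)$ peaks at $\beta=1/(1+e^\pi)$. For long chains, weakening a very strong bias can therefore increase the abandonment exponent.

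Both parts of persistence matter.

- If $A$ has spectral radius less than $1$, then $\Lambda$ is bounded for every $\beta$. Indeed, for some $\rho<1$, an effort $u$ made $n\ge d$ periods before the last one can be replaced by efforts of size $O(\rho^n|u|)$ in the last $d$ periods. Thus $b_t\le q_t\le(1+O(\rho^n))b_{t-1}$, and the product of these factors converges.
- If $A>1$ is a scalar and $B=C=1$, Lemma 1 shows that $b_t/b_{t-1}$ tends to $(1+g)^{\alpha-1}/(1+\gamma g)^\alpha$ as $T-t\to\infty$, where $g=A^{\alpha'}-1$. This limit is less than $1$ at $\beta=\beta^*$. Hence $\Lambda$ remains bounded for some $\beta<\beta^*$.

## 5 Optimal Goal Setting

We return to the order-$k$ task. Given $T$ and $R$, we seek the largest goal that the agent completes. In AMK's terminology, exploitative rewards are not allowed.

Let $F(T):=1/\max_tq_t$, evaluated at $\theta=1$ by Theorem 1. Put $\eta_k:=\min\{\sigma_k,k-\frac12\}$.

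**Theorem 5.** *The largest goal that the agent completes is $\sqrt{RF(T)}$. If $\beta\ge\frac12$, or if the roots of $\chi_k$ are simple, then*

$$
\sqrt{RF(T)}\asymp\sqrt R\;T^{\eta_k}.
$$

*For each fixed $\beta<\frac12$, we have $\eta_k<0$ for all sufficiently large $k$.*

*Proof.* Perceived costs scale as $\theta^2$, so the agent finishes exactly when $\theta^2/F(T)\le R$. Theorem 2 and Lemma 2(a) give $F(T)\asymp T^{2\eta_k}$. By Lemma 2(b), $\sigma_k=k-\frac12-e_k(\beta)/2$ tends to $-\infty$ as $k\to\infty$. ∎

For $k=1$, the exponent is $\min\{\beta,\frac12\}>0$, so a long deadline permits a large goal. When $\eta_k<0$, the agent's own revisions build up faster than the extra time helps, and the achievable goal tends to zero.

## 6 Optimal Reward Scheduling

As in AMK, divide the period into consecutive parts of lengths $T_i\ge k$, with rewards $R_i$ summing to $R$. Each part is an order-$k$ task announced at its start, and the agent must complete every part. A completed part ends at rest, so the next one starts as in Definition 1.

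**Theorem 6.** *The maximum total progress is*

$$
\Big(R\max_{\sum_iT_i=T}\ \sum_iF(T_i)\Big)^{1/2}.
$$

*If $\beta\ge\frac12$, or if the roots of $\chi_k$ are simple, this is $\asymp\sqrt R\,T^{\max\{\eta_k,1/2\}}$. Under that hypothesis, splitting the reward gains an unbounded factor over a single reward if and only if $\eta_k<\frac12$. For $k=2$, the inequality $\eta_2<\frac12$ is equivalent to $\beta<\frac1{16}$.*

*Proof.* By Theorem 5, the best total for given $T_i$ and $R_i$ is $\sum_i\sqrt{R_iF(T_i)}$. By Cauchy–Schwarz, its maximum over the rewards is $(R\sum_iF(T_i))^{1/2}$.

If $\eta_k\ge\frac12$, then $\sum_iT_i^{2\eta_k}\le T^{2\eta_k}$, so a single part attains the optimal order. If $\eta_k<\frac12$, then $\sum_iT_i^{2\eta_k}\le T$, and parts of lengths between $k$ and $2k$ attain this order.

For $k=2$, the mean of the two roots exceeds $\frac12$. Thus $\sigma_2<\frac12$ exactly when $\chi_2(\frac12)=4\beta-\frac14<0$. ∎

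For $k=1$, both the abandonment threshold and the splitting threshold are $\frac12$. Theorem 6 shows that this coincidence is special to first-order progress. For $k=2$ and $\frac1{16}<\beta<\frac12$, apart from the single value of $\beta$ with a double root, the abandonment ratio is unbounded and yet one final reward is within a constant factor of the best schedule.

## 7 Conclusion and Future Directions

AMK's product formula is the first member of a family of exact solutions, indexed by the order of the progress dynamics. Their limiting threshold governs all persistent linear tasks, for every power cost and every closed convex goal that requires effort. The size of the abandonment range and the value of interventions depend on the dynamics.

Three questions remain.

- *Non-quadratic costs.* Our explicit solutions for vector goals require $\alpha=2$. For other $\alpha$ and unequal degrees, we prove polynomial growth but do not determine its exponent.
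- *The critical bias.* Theorem 3 does not describe the limiting behavior of $\Lambda$ at $\beta=\beta^*$. A counterpart of AMK's $1/\log T$ correction to the threshold is also open for higher-order tasks.
- *Unstable dynamics.* Section 4.4 shows that exponential growth can move the threshold. A classification that combines unstable and persistent modes would complete the picture for linear tasks.
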